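\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\bf ORDER-OPTIMAL ERROR ESTIMATES FOR ILL-POSED NONCONVEX OPTIMIZATION PROBLEMS WITH CONVEX CONSTRAINTS UNDER A VECTOR FIELD SOURCE CONDITION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

A smooth nonconvex functional, whose gradient is known with error $\delta$, is minimized on an arbitrary closed convex subset of a Hilbert space. We introduce a source condition in which the source element is replaced by a vector field pointing into the set. For sufficiently small fields, we construct an iterative method with error $O(1/n+\sqrt\delta)$ after $n$ steps. It uses four gradients per step and needs neither a close initial approximation nor a stopping rule. Its auxiliary problems are convex and do not involve the functional. When the field lies in a prescribed linear family, they reduce to projections, and the smallness threshold is sharp. No deterministic gradient-based method improves either term of the estimate in the worst case. The classical methods fall short under the same assumptions. The worst-case error of the Tikhonov method is of exact order $\delta^{1/3}$. The iteratively regularized gradient projection method can fail to converge to the solution for every initial point and every choice of its parameters.

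\medskip

\section{Problem statement}

Let $D$ be a closed convex subset of a real Hilbert space $H$, and let $x^*$ be a solution of the problem
$$
J(x)\to\min\limits_{x\in D}. \eqno{(1)}
$$
The functional $J:\,H\to\mathbb{R}$ need not be convex. It has two Fr\'echet derivatives, and for some $L\geq0$
$$
\|J''(x)-J''(y)\|\leq L\|x-y\|,\quad x,y\in H. \eqno{(2)}
$$
Instead of $J'$, we can evaluate a mapping $G:\,H\to H$ such that
$$
\|G(x)-J'(x)\|\leq\delta,\quad x\in H. \eqno{(3)}
$$
We are also given a point $\xi\in H$ and a number $r>\|x^*-\xi\|$. Put
$$
X=\{x\in D\,|\,\|x-\xi\|\leq r\},\qquad R(x)=\tfrac12\|x-\xi\|^2,
$$
and let $M_1$ and $M_2$ be upper bounds for $\|J'\|$ and $\|J''\|$ on $X$. Our methods evaluate $G$ on a bounded set only. For small $\delta$ they therefore also cover the error bound $\delta(1+\|x-\xi\|)$ used in [1].

For $D=H$, M.\,M.~Kokurin [1] studied problem (1) under the source condition
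$$
x^*-\xi=J''(x^*)w,\quad w\in H. \eqno{(4)}
$$
His method is the case $D=H$ of the iteratively regularized gradient projection method
$$
x_{n+1}=P_D\bigl(x_n-\mu_n(G(x_n)+2\alpha_n(x_n-\xi))\bigr),\quad \mu_n>0,\ \alpha_n>0,\ \alpha_n\to0, \eqno{(5)}
$$
where $P_D$ is the metric projection onto $D$. He obtained the error $O(\alpha_n)$ for $\delta=0$, with $\alpha_n$ of order $n^{-s}$, $s\leq1/2$, and the error $O(\sqrt\delta)$ for the stopped iteration. The product $L\|w\|$ must be small and $x_1$ must be close to $x^*$, but no structural condition is imposed on the nonlinearity.

Method (5) is classical for constrained problems with convex $J$ (see [6]), so one would like to have such a theory for $D\ne H$. Both proofs in [1] rest on the relations $J'(x^*)=0$ and $J''(x^*)\geq0$, and both relations can fail when constraints are active. Three questions arise. What should replace (4)? Does method (5) still converge? If it does not, can the accuracy $O(\sqrt\delta)$ be reached in another way, and at what cost?

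To state our answer, denote by $K_D(x)$ the tangent cone to $D$ at $x$, that is, the closure of $\bigcup_{t>0}t(D-x)$. A {\it field} is a differentiable mapping $W:\,H\to H$ whose derivative is Lipschitz continuous on bounded sets. A field is {\it inward} if $W(x)\in K_D(x)$ for all $x\in D$. The derivative of $J$ along $W$ and its gradient are
$$
\psi_W(x)=(J'(x),W(x)),\qquad \psi_W'(x)=J''(x)W(x)+W'(x)^*J'(x). \eqno{(6)}
$$
The proposed source condition is that, for some inward field $W$,
$$
\psi_W(x^*)=0,\qquad x^*=P_D\bigl(\xi+\psi_W'(x^*)\bigr). \eqno{(7)}
$$
The role of $L\|w\|$ is played by a constant $\varkappa\geq0$ such that
$$
(\psi_W'(x)-\psi_W'(y),x-y)\leq\varkappa\|x-y\|^2,\quad x,y\in X. \eqno{(8)}
$$
We will require $\varkappa<1$ and write $m=1-\varkappa$. For any $J$, this requirement holds once $W$ is small enough. If $D=H$ and $W\equiv w$, then (7) is exactly (4), and one can take $\varkappa=L\|w\|$.

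The closest earlier results on nonconvex problems with constraints are due to M.\,Yu.~Kokurin. In [3], the Tikhonov method was studied under a source condition that involves $J''(x^*)$ and depends on the form of the constraints. The orders obtained there, as reported in [1], are $\sqrt\alpha$ and $\delta^{1/4}$. Sets with nonempty interior and smooth boundary were treated in [4, 5]; for a class of such problems, [5] obtains an accuracy proportional or close to the data error. For $D=H$ and $L\|w\|<1$, the orders $\alpha$ and $\sqrt\delta$ for the Tikhonov method were proved in [2]. For monotone variational inequalities, the order $\delta^{1/3}$ goes back to [7]. Source conditions containing $P_D$ were used in [8, 9] for operator equations on convex sets. The term $W'(x^*)^*J'(x^*)$ and the inward requirement are what adapt (7) to nonconvex problems with $J'(x^*)\ne0$.

Several of our tools are known. Penalizing a variational inequality by its gap function is an idea from bilevel programming [10]. The link between exact penalties and multipliers or source elements appears in [11, 12]. Our iteration is the extragradient method [13], with step sizes of the type used in [14, 15]. The lower bound in $n$ follows the resisting oracle approach to linear equations [16]. The proof of Theorem 3.2 develops the shift $u\mapsto u+2\alpha w$ from [1].

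Section 2 explains what (7) means for specific sets. Section 3 gives error estimates for two variational methods. The main results, Theorems 4.1 and 4.2, give the estimate $O(1/n+\sqrt\delta)$ for an iterative method under (7) with a small field. Section 5 contains matching lower bounds. It also shows that $\varkappa<1$ cannot be relaxed and that (4) is insufficient under constraints. In Section 6 we prove that method (5) can fail for all values of its parameters. Section 7 compares the methods.

\section{The source condition for constrained problems}

A point $x\in D$ is {\it stationary} if $(J'(x),h)\geq0$ for all $h\in K_D(x)$. In particular, $x^*$ is stationary. By definition,
$$
\psi_W(x)\geq0\quad\mbox{for every stationary $x$ and every inward $W$}. \eqno{(9)}
$$
Thus (7) is the Lagrange multiplier rule for minimizing $R$ on $D$ subject to the inequalities (9).

Suppose that, for $x,y\in X$,
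$$
\|W(x)\|\leq\rho,\quad\|W'(x)\|\leq\rho_1,\quad\|W'(x)-W'(y)\|\leq\rho_2\|x-y\|. \eqno{(10)}
$$
By (2) and (6), on $X$ the mapping $\psi_W'$ is bounded by $b$ and has Lipschitz constant $\ell$, where
$$
b=M_2\rho+M_1\rho_1,\qquad \ell=L\rho+2M_2\rho_1+M_1\rho_2. \eqno{(11)}
$$
Hence (8) always holds with $\varkappa=\ell$. The second relation in (7) is equivalent to
$$
(x^*-\xi-\psi_W'(x^*),x-x^*)\geq0,\quad x\in D. \eqno{(12)}
$$
Since $\|x^*-\xi\|<r$, it suffices to verify (12) for $x\in X$.

\medskip

{\bf Lemma 2.1.} Let an inward field $W$ satisfy (7) and (8) with $\varkappa<1$. Then
$$
R(x)-\psi_W(x)\geq R(x^*)+\frac m2\|x-x^*\|^2,\quad x\in X. \eqno{(13)}
$$
In particular, $x^*$ is the unique stationary point closest to $\xi$.

{\bf Proof.} By (8), the functional $R-\psi_W$ is strongly convex on $X$ with modulus $m$. Together with (12) and $\psi_W(x^*)=0$, this gives (13). The last assertion follows from (9) and (13), because the points of $D\setminus X$ are farther from $\xi$ than $x^*$. {\bf The lemma is proved.}

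\medskip

{\bf Example 2.1 (arbitrary sets).} For any $D$, the {\it radial fields} $W(x)=\tau(y-x)$, $y\in D$, $\tau>0$, are inward. With $w=W(x^*)$, condition (7) takes the form
$$
x^*=P_D\bigl(\xi+J''(x^*)w-\tau J'(x^*)\bigr),\quad x^*+w/\tau\in D,\quad (J'(x^*),w)=0. \eqno{(14)}
$$
Let $J''\geq-\lambda I$ on $X$, where $\lambda\geq0$ and $I$ is the identity operator. Since $\psi_W'=J''W-\tau J'$, inequality (8) holds with $\varkappa=L\rho+2\tau\lambda$. For a convex quadratic $J$, no smallness is needed.

\medskip

{\bf Example 2.2 (smooth boundary).} Let $D=\{x\,|\,\varphi(x)\leq0\}$, where $\varphi$ is convex, $\varphi''$ is Lipschitz continuous, and $\inf\varphi<0$. The fields
$$
W(x)=\|\varphi'(x)\|^2a-(a,\varphi'(x))\varphi'(x)+\beta\varphi(x)\varphi'(x),\quad a\in H,\ \beta\in\mathbb{R},
$$
satisfy $(W,\varphi')=\beta\varphi\|\varphi'\|^2$, so they are inward. Suppose that $\varphi(x^*)=0$ and $J'(x^*)=-\lambda\nu$, where $\nu=\varphi'(x^*)$ and $\lambda>0$. Differentiating the last identity for $(W,\varphi')$ gives $W'(x^*)^*\nu=\beta\|\nu\|^2\nu-\varphi''(x^*)W(x^*)$. Therefore (7) holds for one of these fields if and only if
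$$
x^*-\xi\in\bigl(J''(x^*)+\lambda\varphi''(x^*)\bigr)w+\mathbb{R}\nu\quad\mbox{for some } w\perp\nu.
$$
Thus (7) takes the curvature of the boundary into account.

\medskip

If $D=H$ and $J''(x^*)$ is injective, then (4) holds for a dense set of points $\xi$. Condition (14) has a similar property. Put $g=J'(x^*)$, $D_0=\{y\in D\,|\,(g,y-x^*)=0\}$, and $K=\{h\in K_D(x^*)\,|\,(g,h)=0\}$.

\medskip

{\bf Lemma 2.2.} Suppose that $K$ is a subspace, that $\bigcup_{\tau>0}\tau(D_0-x^*)$ is dense in $K$, and that $P_KJ''(x^*)$ is injective on $K$. Then (14) is solvable for a dense set of $\xi\in H$.

{\bf Proof.} Condition (14) says that $\xi-x^*$ lies in the convex cone of all vectors
$$
\nu+\tau g-\tau J''(x^*)(y-x^*),
$$
where $\tau>0$, $y\in D_0$, and $\nu$ is in the normal cone to $D$ at $x^*$. Let $h$ have a nonpositive inner product with all these vectors. Letting $\tau\to0$ gives $h\in K_D(x^*)$. Taking $\nu=0$ and $y=x^*$ gives $(g,h)\leq0$, so $h\in K$. Then $(J''(x^*)h,y-x^*)\geq0$ for all $y\in D_0$. Hence $P_KJ''(x^*)h=0$ and $h=0$. By the separation theorem, the cone is dense. {\bf The lemma is proved.}

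\medskip

For example, let $D=\{x\in L_2(0,1)\,|\,0\leq x\leq1\}$, and let $g\ne0$ almost everywhere on the set where $x^*\in\{0,1\}$. Then $K$ consists of the functions that vanish on this set, and the density assumption follows by truncation. As in the case $D=H$, the lemma gives no bound on the size of the field.

\section{Error estimates for the gap method and the Tikhonov method}

Let $\mathcal W$ be any family of inward fields. The {\it gap method} consists in minimizing on $X$ the functional
$$
Q(x)=R(x)+\sup\limits_{U\in\mathcal W}\bigl(-G(x),U(x)\bigr).
$$
For the radial fields with a fixed $\tau$, the second term is $\tau$ times the usual gap function $\sup_{y\in D}(G(x),x-y)$. The method has no parameter that depends on $\delta$.

\medskip

{\bf Theorem 3.1.} Let (2) and (3) hold, and let $\|U(x)\|\leq\rho$ for $U\in\mathcal W$, $x\in X$. Suppose that some $W\in\mathcal W$ satisfies (7) and (8) with $\varkappa<1$. If $u\in X$ and $Q(u)\leq\inf_XQ+\varepsilon$, then
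$$
\|u-x^*\|\leq\sqrt{\frac{4\rho\delta+2\varepsilon}{1-\varkappa}}.
$$

{\bf Proof.} By (3) and (9), $Q(x^*)\leq R(x^*)+\rho\delta$. By (3) and (13),
$$
Q(u)\geq R(u)-\psi_W(u)-\rho\delta\geq R(x^*)+\frac m2\|u-x^*\|^2-\rho\delta.
$$
It remains to use $Q(u)\leq Q(x^*)+\varepsilon$. {\bf The theorem is proved.}

\medskip

For the Tikhonov method, assume that $G=J_\delta'$ for a differentiable functional $J_\delta$, and put $T_\alpha^\delta(x)=J_\delta(x)+\alpha\|x-\xi\|^2$. Denote by $\Phi_t$ the local flow of the equation $\dot x=W(x)$. In the rest of this section, $C$ stands for constants independent of $\alpha$, $\delta$, and $\varepsilon$.

\medskip

{\bf Theorem 3.2.} Let (2) and (3) hold, and let an inward field $W$ satisfy (7) and (8) with $\varkappa<1$. Let $u\in X$ and $T_\alpha^\delta(u)\leq\inf_XT_\alpha^\delta+\varepsilon$. Then, for all sufficiently small $\alpha>0$,
$$
\|u-x^*\|\leq C\bigl(\sqrt\alpha+\delta/\alpha+\sqrt{\varepsilon/\alpha}\bigr). \eqno{(15)}
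$$
If, in addition, $\Phi_{-t}x^*\in D$ for all small $t>0$, then
$$
\|u-x^*\|\leq C\bigl(\alpha+\delta/\alpha+\sqrt{\varepsilon/\alpha}\bigr). \eqno{(16)}
$$

{\bf Proof.} There is $t_0>0$ such that, for $x\in X$ and $|t|\leq t_0$, the point $\Phi_tx$ is defined and lies within distance $r+1$ of $\xi$. Since $W$ is inward, along a trajectory $x=x(t)$ we have
$$
\frac12\frac{d}{dt}\|x-P_Dx\|^2=(x-P_Dx,W(x))\leq(x-P_Dx,W(x)-W(P_Dx))\leq C\|x-P_Dx\|^2.
$$
By Gronwall's inequality, $\Phi_tX\subset D$ for $0\leq t\leq t_0$.

The function $\chi(x)=(\psi_W'(x),W(x))$ is Lipschitz continuous on bounded sets. The first two derivatives of $t\mapsto J(\Phi_tx)$ are $\psi_W(\Phi_tx)$ and $\chi(\Phi_tx)$. Hence
$$
\Bigl|J(\Phi_tx)-J(x)-t\psi_W(x)-\frac{t^2}2\chi(x)\Bigr|\leq C|t|^3,\quad x\in X,\ |t|\leq t_0. \eqno{(17)}
$$
Put $t=2\alpha$, $T=J+tR$, and $e=\|u-x^*\|$. Combine (17) for $x=u$ with $J(\Phi_tu)\geq J(x^*)$, and add (13) multiplied by $t$. This gives
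$$
T(u)\geq T(x^*)+\frac{mt}2e^2-\frac{t^2}2\chi(u)-Ct^3.
$$
By (3), $T(u)\leq T(z)+\delta\|u-z\|+\varepsilon$ for every $z\in X$. Therefore
$$
\frac{mt}2e^2\leq T(z)-T(x^*)+\frac{t^2}2\chi(u)+Ct^3+\delta\|u-z\|+\varepsilon. \eqno{(18)}
$$
For $z=x^*$ the right-hand side is at most $Ct^2+\delta e+\varepsilon$, and (15) follows.

Under the additional assumption, $z=\Phi_{-t}x^*$ lies in $X$ for small $t$. Moreover, $\pm W(x^*)\in K_D(x^*)$, so (12) gives $(x^*-\xi,W(x^*))=\chi(x^*)$. Thus $R(z)\leq R(x^*)-t\chi(x^*)+Ct^2$. By (17) and $\psi_W(x^*)=0$,
$$
T(z)-T(x^*)\leq-\frac{t^2}2\chi(x^*)+Ct^3.
$$
The right-hand side of (18) is now at most $Ct^2e+Ct^3+\delta(e+Ct)+\varepsilon$. Since $\sqrt\delta\leq t+\delta/t$, we obtain (16). {\bf The theorem is proved.}

\medskip

With $\varepsilon\leq\alpha^3$ and a suitable $\alpha=\alpha(\delta)$, estimates (15) and (16) give the orders $\delta^{1/3}$ and $\delta^{1/2}$. The additional assumption holds if $-W$ is also inward, as in Example 2.2. In Example 2.1 it holds if $x^*-tw\in D$ for some $t>0$.

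Both theorems presuppose global minimization of a possibly nonconvex functional. We now remove this requirement.

\section{An error estimate for an iterative method}

We begin with an auxiliary saddle point problem. Let $Z$ be a closed convex set in a Hilbert space, and let $\Theta$ be a closed convex subset of the unit ball of a Hilbert space $E$. Put
$$
\mathcal L(z,\theta)=\Psi(z)+\Lambda(z,\theta),\qquad\Lambda(z,\theta)=f(z)-(c(z),\theta),
$$
where $\Psi:\,Z\to\mathbb{R}$ is convex and continuous. For each $\theta\in\Theta$, let $\Lambda(\cdot,\theta)$ be differentiable and strongly convex on $Z$ with modulus $m\in(0,1]$. Assume that, on $Z\times\Theta$,
\begin{equation*}
\begin{split}
&\|\Lambda_z(z,\theta)-\Lambda_z(z',\theta')\|\leq(1+\ell)\|z-z'\|+b\|\theta-\theta'\|,\\
&\|c(z)-c(z')\|\leq b\|z-z'\|,
\end{split}
\tag{19}
\end{equation*}
with $\ell\geq0$ and $b>0$. Set
$$
k=\frac{8(3+\ell)}m,\qquad s_n=\frac4{m(n+k)},\qquad\sigma_n=\frac{m(n+k+1)}{8b^2}. \eqno{(20)}
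$$
Let mappings $p_n$ and $q$ satisfy, on $Z\times\Theta$ and for some $\eta\geq0$,
$$
\|p_n(z,\theta)-\Lambda_z(z,\theta)\|\leq\eta+b(n+k)^{-2},\qquad\|q(z)-c(z)\|\leq\eta^2. \eqno{(21)}
$$
Denote by $\Pi_n(v)$ the minimizer of $\Psi(z)+\|z-v\|^2/(2s_n)$ on $Z$. If $\Psi=0$, then $\Pi_n=P_Z$. Starting from any $(z_1,\theta_1)\in Z\times\Theta$, define
\begin{equation*}
\begin{aligned}
\bar z_n&=\Pi_n\bigl(z_n-s_np_n(z_n,\theta_n)\bigr),&\quad\bar\theta_n&=P_\Theta\bigl(\theta_n-\sigma_nq(z_n)\bigr),\\
z_{n+1}&=\Pi_n\bigl(z_n-s_np_n(\bar z_n,\bar\theta_n)\bigr),&\quad\theta_{n+1}&=P_\Theta\bigl(\theta_n-\sigma_nq(\bar z_n)\bigr).
\end{aligned}
\tag{22}
\end{equation*}
The following lemma shows that the errors (21) do not accumulate.

\medskip

{\bf Lemma 4.1.} If $(z^*,\theta^*)$ is a saddle point of $\mathcal L$ on $Z\times\Theta$, then
$$
\|z_n-z^*\|\leq\frac{(k+2)\|z_1-z^*\|+12b/m}{n+k}+\frac{7\eta}m,\quad n\in\mathbb{N}.
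$$

{\bf Proof.} Fix $n$ and write $j=n+k$, $\epsilon=\eta+bj^{-2}$,
$$
e_n=\|z_n-z^*\|,\quad\bar e=\|\bar z_n-z^*\|,\quad d_n=\|\theta_n-\theta^*\|,
$$
$$
A_1=\|\bar z_n-z_n\|,\quad A_2=\|\bar z_n-z_{n+1}\|,\quad B_1=\|\bar\theta_n-\theta_n\|,\quad B_2=\|\bar\theta_n-\theta_{n+1}\|.
$$
Let $p,q$ and $\bar p,\bar q$ be the values of the two mappings in the first and second lines of (22).

The optimality condition for $z^+=\Pi_n(z_n-s_na)$ gives, for all $z\in Z$,
$$
2(a,z^+-z)+2\Psi(z^+)-2\Psi(z)\leq\frac{\|z_n-z\|^2-\|z^+-z\|^2-\|z^+-z_n\|^2}{s_n}.
$$
Apply it to $z^+=\bar z_n$ with $z=z_{n+1}$, and to $z^+=z_{n+1}$ with $z=z^*$. Do the same for the two projections onto $\Theta$. The sum of the four inequalities is
$$
2S_1\leq\frac{e_n^2-e_{n+1}^2-A_1^2-A_2^2}{s_n}+\frac{d_n^2-d_{n+1}^2-B_1^2-B_2^2}{\sigma_n}+2S_2, \eqno{(23)}
$$
where
$$
S_1=(\bar p,\bar z_n-z^*)+(\bar q,\bar\theta_n-\theta^*)+\Psi(\bar z_n)-\Psi(z^*),
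$$
$$
S_2=(\bar p-p,\bar z_n-z_{n+1})+(\bar q-q,\bar\theta_n-\theta_{n+1}).
$$

Replace $\bar p$ and $\bar q$ in $S_1$ by the exact values $\Lambda_z(\bar z_n,\bar\theta_n)$ and $c(\bar z_n)$. By strong convexity, the result is at least
$$
\mathcal L(\bar z_n,\theta^*)-\mathcal L(z^*,\bar\theta_n)+\frac m2\bar e^2\geq\mathcal L(\bar z_n,\theta^*)-\mathcal L(z^*,\theta^*)+\frac m2\bar e^2\geq m\bar e^2.
$$
The diameter of $\Theta$ is at most $2$, and $\bar e^2\geq e_{n+1}^2/2-A_2^2$. Hence, by (21),
$$
2S_1\geq2m\bar e^2-2\epsilon\bar e-4\eta^2\geq\frac m2e_{n+1}^2-A_2^2-\frac{\epsilon^2}m-4\eta^2.
$$
By (19) and (21),
\begin{equation*}
\begin{split}
2S_2&\leq2\bigl((1+\ell)A_1+bB_1+2\epsilon\bigr)A_2+2(bA_1+2\eta^2)B_2\\
&\leq(1+\ell+\sigma_nb^2)(A_1^2+A_2^2)+\frac{B_1^2+B_2^2}{\sigma_n}+A_2^2+4\epsilon^2+8\eta^2.
\end{split}
\end{equation*}
By (20), $1/s_n-\sigma_nb^2=m(j-1)/8\geq3+\ell$. After these bounds are substituted into (23), all terms with $A_i$ and $B_i$ can therefore be dropped. Using $\epsilon^2\leq2\eta^2+2b^2j^{-4}$, we get
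$$
\frac{m(j+2)}4e_{n+1}^2+\frac{d_{n+1}^2}{\sigma_n}\leq\frac{mj}4e_n^2+\frac{d_n^2}{\sigma_n}+\frac{22\eta^2+10b^2j^{-4}}m.
$$
Multiply by $4(j+1)/m$ and put $V_n=(n+k)(n+k+1)e_n^2+32b^2d_n^2/m^2$. Then
$$
V_{n+1}\leq V_n+\frac{(j+1)(88\eta^2+40b^2j^{-4})}{m^2}.
$$
Over the steps $1,\ldots,n-1$, the sum of $j+1$ is at most $(n+k)(n+k+1)/2$. The sum of $(j+1)j^{-4}$ is at most $k^{-2}<1/40$. Since $d_1\leq2$, we arrive at
$$
e_n^2\leq\frac{(k+2)^2e_1^2+129b^2/m^2}{(n+k)^2}+\frac{44\eta^2}{m^2}.
$$
{\bf The lemma is proved.}

\medskip

We first apply the lemma when the source field is sought in a prescribed {\it linear family}. By this we mean fields $W_\theta(x)=\mathcal V(x)\theta$, $\theta\in E$, with bounded linear operators $\mathcal V(x):\,E\to H$, together with a set $\Theta\ni0$ as above. We require that $W_\theta$ be inward for $\theta\in\Theta$, and that (10) hold for $W_\theta$ whenever $\|\theta\|\leq1$. We take the bounds $\rho$ and $M_2$ to be positive.

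After a rescaling of the parameter, the fields of Example 2.2 with $(a,\beta)$ in a ball form a linear family. For bounded $D$, so do the radial fields $a-\tau x$ with $a\in\tau D$, $0\leq\tau\leq\tau_0$. In the latter case, $P_\Theta$ is found by a convex minimization in the single variable $\tau$, with one projection onto $D$ for each trial value.

Put $Z=X$ and $\Psi=0$, write $x_n$ for $z_n$, and take $b$ and $\ell$ from (11). Define
\begin{equation*}
\begin{split}
&p_n(x,\theta)=x-\xi-\frac{G(x+h_nW_\theta(x))-G(x)}{h_n}-W_\theta'(x)^*G(x),\\
&q(x)=\mathcal V(x)^*G(x),\qquad h_n=\sqrt{\frac\delta\rho}+\frac b{(1+L\rho^2)(n+k)^2}.
\end{split}
\tag{24}
\end{equation*}
One step of (22) then requires four values of $G$, two projections onto $X$, and two projections onto $\Theta$.

\medskip

{\bf Theorem 4.1.} Let (2) and (3) hold. Let all fields $W_\theta$, $\theta\in\Theta$, of a linear family satisfy (8) with the same $\varkappa<1$. Consider process (22), (24) with $m=1-\varkappa$ and arbitrary $x_1\in X$, $\theta_1\in\Theta$.

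(a) If (7) holds for some $W_\theta$, $\theta\in\Theta$, then for all $n\in\mathbb{N}$
$$
\|x_n-x^*\|\leq\frac{(k+2)\|x_1-x^*\|+12b/m}{n+k}+\frac7m\Bigl(\Bigl(2+\frac{L\rho}2\Bigr)\sqrt{\rho\delta}+\rho_1\delta\Bigr). \eqno{(25)}
$$

(b) Conversely, if $\delta=0$ and $x_n\to x^*$, then (7) holds for some $W_\theta$, $\theta\in\Theta$.

{\bf Proof.} Take $f=R$ and $c(x)=\mathcal V(x)^*J'(x)$, so that $\mathcal L(x,\theta)=R(x)-\psi_{W_\theta}(x)$. By (8), this functional is strongly convex in $x$ with modulus $m$. The vector $\psi_{W_\theta}'(x)$ is linear in $\theta$. By (11), its norm is at most $b\|\theta\|$, and its Lipschitz constant in $x$ is at most $\ell\|\theta\|$. This gives (19).

By (2) and (3), for all $x,v\in H$ and $h>0$,
$$
\Bigl\|\frac{G(x+hv)-G(x)}h-J''(x)v\Bigr\|\leq\frac{Lh}2\|v\|^2+\frac{2\delta}h. \eqno{(26)}
$$
Also $\|q(x)-c(x)\|\leq\rho\delta$. Hence (21) holds with $\eta=(2+L\rho/2)\sqrt{\rho\delta}+\rho_1\delta$.

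We claim that $(x^*,\theta^*)$ is a saddle point of $\mathcal L$ if and only if $W_{\theta^*}$ satisfies (7). Indeed, by (9) and $0\in\Theta$, the point $\theta^*$ maximizes $\mathcal L(x^*,\cdot)$ on $\Theta$ exactly when $\psi_{W_{\theta^*}}(x^*)=0$. The point $x^*$ minimizes the convex functional $\mathcal L(\cdot,\theta^*)$ on $X$ exactly when (12) holds. Assertion (a) now follows from Lemma 4.1.

A continuous convex--concave function on a product of nonempty bounded closed convex sets in Hilbert spaces has a saddle point [17, Chap.~VI, Proposition 2.1]. Let $(\hat x,\hat\theta)$ be a saddle point of $\mathcal L$. For $\delta=0$, Lemma 4.1 gives $x_n\to\hat x$. Under the assumption of (b) we have $\hat x=x^*$, so $W_{\hat\theta}$ satisfies (7). {\bf The theorem is proved.}

\medskip

We now show that no family need be prescribed: a single method serves all sufficiently small inward fields. The idea is to treat the gradient as an independent variable $y$, so that the multiplier becomes an element of $H$.

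\medskip

{\bf Theorem 4.2.} Let $D$ be any closed convex set. Let (2) and (3) hold, and let $M>0$ satisfy $M\geq\max\{L,M_1,M_2,\delta\}$. Suppose that (7) holds for some inward field satisfying (10) with $\rho=\rho_1=\rho_2=1/(20M)$. Then the process of the form (22) constructed below satisfies, for any $x_1\in X$,
$$
\|x_n-x^*\|\leq\frac{322\|x_1-x^*\|+764}{n+320}+210\sqrt{\frac\delta M},\quad n\in\mathbb{N}. \eqno{(27)}
$$
It uses only $D$, $\xi$, $r$, $M$, $\delta$, and four values of $G$ per step.

{\bf Proof.} Replace $J$, $G$, $\delta$, $W$ by $J/M$, $G/M$, $\delta/M$, $MW$. This does not change $\psi_W$, so we may assume that $M=1$. Let $\mathcal W$ be the set of all inward fields satisfying (10) with $\rho=\rho_1=\rho_2=1/20$. Let $\Theta$ be the closed unit ball of $H$, and put $Z=X\times\Theta$. For $z=(x,y)\in Z$, define
$$
\Psi(z)=\frac{\|z\|^2}{20}+\sup\limits_{U\in\mathcal W}\bigl(-y,U(x)\bigr),
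$$
$$
f(z)=R(x)+\frac{\|y\|^2-\|J'(x)\|^2}{10}-\frac{\|z\|^2}{20},\qquad c(z)=\frac{J'(x)-y}4.
$$
The functional $\Psi$, and hence each mapping $\Pi_n$, is independent of $J$.

\medskip

{\bf Stage 1.} We verify the assumptions of Lemma 4.1. For $U\in\mathcal W$, the function $z\mapsto(y,U(x))$ has gradient $(U'(x)^*y,\,U(x))$. This gradient has Lipschitz constant $1/10$ on $Z$. Thus $\Psi$ is a supremum of convex functions with a common Lipschitz constant, so it is convex and continuous. Next,
$$
\Lambda_x=\frac9{10}x-\xi-J''(x)\Bigl(\frac{J'(x)}5+\frac\theta4\Bigr),\qquad\Lambda_y=\frac y{10}+\frac\theta4.
$$
The last term of $\Lambda_x$ has Lipschitz constant $2/5+1/4=13/20$ in $x$. Therefore $\Lambda(\cdot,\theta)$ is strongly convex with $m=1/10$, and (19) holds with $\ell=b=1$. Accordingly, $k=320$.

Put $q(z)=(G(x)-y)/4$. To define $p_n$, keep $\Lambda_y$ and replace $J''(x)(J'(x)/5+\theta/4)$ in $\Lambda_x$ by the difference quotient in (26), with
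$$
v=\frac{G(x)}5+\frac\theta4,\qquad h=\sqrt\delta+(n+k)^{-2}.
$$
Since $\|v\|\leq1$, the error in $p_n$ is at most $\delta/5+h/2+2\delta/h$. Hence (21) holds with $\eta=3\sqrt\delta$.

\medskip

{\bf Stage 2.} We find a saddle point. Put
$$
g=J'(x^*),\quad w=W(x^*),\quad z^*=(x^*,g),\quad\theta^*=4(w-g/5).
$$
Then $z^*\in Z$ and $\|\theta^*\|\leq1$. Since $c(z^*)=0$, the function $\mathcal L(z^*,\cdot)$ is constant. The convex function
$$
\Xi(z)=\frac{\|z\|^2}{20}-(y,W(x))+\Lambda(z,\theta^*)
$$
does not exceed $\mathcal L(z,\theta^*)$ on $Z$. By (9) and $(g,w)=0$, the two functions agree at $z^*$. Furthermore,
$$
\Xi_y(z^*)=-w+\frac g5+\frac{\theta^*}4=0,\qquad\Xi_x(z^*)=x^*-\xi-J''(x^*)w-W'(x^*)^*g.
$$
By (12), the point $z^*$ minimizes $\Xi$ on $Z$. It therefore also minimizes $\mathcal L(\cdot,\theta^*)$, and $(z^*,\theta^*)$ is a saddle point.

Estimate (27) now follows from Lemma 4.1, because $\|z_1-z^*\|\leq\|x_1-x^*\|+2$. {\bf The theorem is proved.}

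\medskip

{\bf Remark 4.1.} For $x_1=P_D\xi$, relations (7) and (11) give $\|x_1-x^*\|\leq1/10$ in Theorem 4.2. All constants in (27) are then independent of the set $D$. Theorem 4.2 counts evaluations of $G$ only. We make no claim about the cost of computing $\Pi_n$ for a general set.

\section{Sharpness of the estimates}

Fix $\rho>0$. Let $H=\ell_2\times\ell_2\times\mathbb{R}$, with elements $x=(u,v,t)$, and put
$$
D=\{x\,|\,\|v\|\leq t\},\qquad\xi=(0,0,-\rho),\qquad r=2\rho.
$$
Denote by $\mathcal J_\rho$ the class of convex quadratic functionals
$$
J(x)=\frac12\|B(u-B^*\omega)+v\|^2+\frac{t^2}2,\qquad\|B\|\leq1,\quad\|\omega\|\leq\frac\rho2,
$$
where $B$ is a linear operator on $\ell_2$ and $\omega\in\ell_2$. Here $L=0$, $\|J''\|\leq2$, and
$$
J'(x)=(B^*\zeta,\zeta,t),\qquad\zeta=Bu-BB^*\omega+v. \eqno{(28)}
$$
The point $x^*=(B^*\omega,0,0)$ is a minimizer.

The vector $w=(0,\omega,\|\omega\|)$ lies in the cone $D$, so the constant field $W\equiv w$ is inward. Also $\|w\|\leq\rho$ and $\varkappa=0$. We have $J'(x^*)=0$ and
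$$
\xi+J''w=(B^*\omega,\ \omega,\ \|\omega\|-\rho).
$$
Since $\|\omega\|\leq\rho-\|\omega\|$, the projection of this point onto $D$ is $x^*$. Thus (7) holds, and $x^*$ is the minimizer closest to $\xi$. Apply Theorem 4.1 with $W_\theta\equiv\rho\theta$, $\Theta=\{\theta\in D\,|\,\|\theta\|\leq1\}$, and $x_1=0$. It gives
$$
\|x_n-x^*\|\leq\frac{37\rho}n+14\sqrt{\rho\delta},\quad J\in\mathcal J_\rho. \eqno{(29)}
$$
For $\rho\leq1/40$ and $\delta\leq\rho$, the class also satisfies the assumptions of Theorem 4.2 with $M=2$.

By an {\it $N$-step method} we mean any deterministic rule that successively selects $N$ points of $H$, receives the values of $G$ at them, and returns an approximation to $x^*$. The rule may use $D$, $\xi$, $\rho$, and $\delta$ without restriction.

\medskip

{\bf Theorem 5.1.} Let $0\leq\delta\leq\rho$.

(a) For every $N$-step method there are $J\in\mathcal J_\rho$, with a unique minimizer on $D$, and $G$ satisfying (3), for which the error is at least
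$$
\max\Bigl\{\frac\rho{12(N+1)},\ \frac{\sqrt{\rho\delta}}2\Bigr\}.
$$

(b) If $\delta>0$, there are $J\in\mathcal J_\rho$ and $J_\delta$, with $G=J_\delta'$ satisfying (3), such that for every $\alpha>0$ the minimizer of $T_\alpha^\delta$ on $D$ lies at distance at least $\frac14\rho^{2/3}\delta^{1/3}$ from $x^*$. The same holds for the minimizer on $X$.

{\bf Proof.} (a) Put $d=2(N+1)$ and $\beta=\frac14\rho d^{-3/2}$. Given orthonormal vectors $e_1,\ldots,e_d\in\ell_2$, set
$$
Su=\sum_{l=1}^{d-1}(u,e_l)e_{l+1},\qquad B=\frac{I-S}2,\qquad\omega=2\beta\sum_{l=1}^d(d+1-l)e_l.
$$
Then $\|B\|\leq1$, $\|\omega\|\leq\rho/2$, $B^*\omega=\beta\sum_le_l$, and $BB^*\omega=\beta e_1/2$. The operator $B$ is invertible, so the minimizer on $D$ is unique.

Take $G=J'$ and choose the vectors $e_l$ while the method runs. Fix $e_1$. When the $i$th point $(u_i,v_i,t_i)$ has been selected, require that $e_{i+1},\ldots,e_d$ be orthogonal to $u_i$ and $v_i$. Then fix $e_{i+1}$ subject to all requirements made so far. We have $Su_i=\sum_{l\leq i}(u_i,e_l)e_{l+1}$, and the vector $\zeta$ in (28) is orthogonal to $e_l$ for $l>i+1$. Hence the $i$th answer is determined by $e_1,\ldots,e_{i+1}$ and is not affected by later choices.

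When the method returns $(\hat u,\hat v,\hat t)$, choose the remaining $d/2$ vectors orthogonal to $\hat u$ as well. Then
$$
\|\hat u-B^*\omega\|\geq\beta\sqrt{d/2}=\frac\rho{8\sqrt2(N+1)}\geq\frac\rho{12(N+1)}.
$$

For the second bound, let $\delta>0$ and $\sigma=\sqrt{\delta/\rho}$. Take $B=\sigma I$ and $\omega=\pm\rho e_1/2$. By (28), both gradients differ from the gradient for $\omega=0$ by at most $\sigma^2\rho=\delta$. The latter gradient therefore serves as $G$ for both problems. Their minimizers are at distance $\sigma\rho=\sqrt{\rho\delta}$, so the error for one of them is at least half of this.

(b) Let $e_1,e_2$ be orthonormal and $\sigma=(\delta/\rho)^{1/3}$. Take
$$
Bu=\sigma(u,e_1)e_1,\qquad\omega=\frac\rho2e_1,\qquad J_\delta(x)=J(x)-\delta(u,e_2),
$$
and put
$$
u_\alpha=\frac{\rho\sigma^3}{2(\sigma^2+2\alpha)}e_1+\frac\delta{2\alpha}e_2.
$$
The gradient of $T_\alpha^\delta$ at $(u_\alpha,0,0)$ equals $(0,\zeta,2\alpha\rho)$, where $\|\zeta\|=\alpha\rho\sigma^2/(\sigma^2+2\alpha)\leq\alpha\rho$. Its inner product with $x-(u_\alpha,0,0)$ is nonnegative for all $x\in D$. So $(u_\alpha,0,0)$ is the minimizer of the strongly convex functional $T_\alpha^\delta$ on $D$. Its distance from $x^*$ is at least
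$$
\max\Bigl\{\frac{\rho\sigma}2\cdot\frac{2\alpha}{\sigma^2+2\alpha},\ \frac\delta{2\alpha}\Bigr\}\geq\frac{\rho\sigma}4.
$$
Here we use the first term when $2\alpha\geq\sigma^2$ and the second otherwise. The minimizer on $X$ either coincides with this point or satisfies $\|x-\xi\|=2\rho$. In the latter case its distance from $x^*$ exceeds $\rho/2$. {\bf The theorem is proved.}

\medskip

Thus (29) is optimal up to an absolute factor, and the order $\delta^{1/3}$ given by (15) is exact. For convex quadratic problems with $D=H$, condition (4) allows the error $O(N^{-2})$ with exact data [16], and the Tikhonov method has the order $\sqrt\delta$. Both losses are therefore caused by the constraint.

We next consider the smallness threshold.

\medskip

{\bf Theorem 5.2.} Let $D=\{(u,v)\in\mathbb{R}^2\,|\,u,v\geq0\}$, $\xi=(1,1)$, $r=2$, and $W(x)=-x/2$. For every $\delta>0$ there are functionals $J_1$ and $J_2$ with the following properties. Each has a unique minimizer on $D$ and satisfies (2), (7), and (8) with $\varkappa=1$. Both satisfy (3) with the same $G$. The two minimizers are at distance greater than $1$. Moreover, both functionals satisfy (4), with $L\|w\|$ as small as desired.

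{\bf Proof.} Fix a smooth convex function $\varphi$ whose first three derivatives are bounded and which equals $s^2/2$ for $|s|\leq3$. For $0<\epsilon\leq1/2$, put $a=1/(1+\epsilon/2)$ and
$$
J_1(u,v)=uv+\epsilon\bigl(v+\varphi(u-a)\bigr),\qquad J_2(u,v)=J_1(v,u).
$$
The unique minimizers are $(a,0)$ and $(0,a)$, and $a\sqrt2>1$. For small $\epsilon$, the mapping $G(u,v)=(v,u)$ satisfies (3) for both functionals.

By symmetry it suffices to consider $J_1$. On $X$,
$$
\psi_W(u,v)=-uv-\frac\epsilon2\bigl(v+u(u-a)\bigr).
$$
Hence (8) holds with $\varkappa=1$, and $\psi_W(a,0)=0$. The point $\xi+\psi_W'(a,0)=(a,\epsilon(a-1)/2)$ projects onto $(a,0)$, which proves (7). Finally, $J_1''(a,0)$ has an inverse bounded uniformly in $\epsilon$, while $L=O(\epsilon)$. This gives the last assertion. {\bf The theorem is proved.}

\medskip

Consequently, at $\varkappa=1$ no method has a uniform error bound that tends to zero with $\delta$. The same is true if condition (4) with small $L\|w\|$ is carried over to constrained problems unchanged.

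\section{Failure of the iteratively regularized gradient projection method}

In the following example, both (4) and (7) hold, the source field is constant and arbitrarily small, and the data are exact. Let $H=\mathbb{R}\times\ell_2$, with elements $x=(u,v)$, and let $c=(c_j)$, $c_j=2^{-j-1}$, $j\geq1$. For $0<\rho<1$, put
$$
D=\{x\,|\,0\leq v_j\leq c_j^2,\ j\geq1\},\qquad\xi=(\rho,0),
$$
$$
J(x)=\frac{u^2}2-u^2(c,v)+\sum_{j=1}^\infty\Bigl(\frac34c_j^2v_j-\frac{v_j^2}2\Bigr). \eqno{(30)}
$$

\medskip

{\bf Theorem 6.1.} Functional (30) satisfies (2) with $L=1$ and has the unique minimizer $x^*=0$ on $D$. Conditions (4), (7), and (8) hold with $W\equiv w=(-\rho,0)$ and $\varkappa=\rho$. The field $-W$ is also inward. Nevertheless, method (5) with $G=J'$ has the following properties.

(a) For every $x_1\in H$ and all positive sequences $\{\mu_n\}$, $\{\alpha_n\}$ with $\alpha_n\to0$,
$$
\liminf_{n\to\infty}\|x_n-x^*\|>0,\qquad\liminf_{n\to\infty}J(x_n)>J(x^*).
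$$

(b) If $x_1=\xi$ and all $\alpha_n\leq1/8$, then $\|x_n-x^*\|\geq\gamma$ for all $n$, where $\gamma>0$ depends only on $\rho$.

{\bf Proof.} We have $\|c\|^2=1/12$. Only the cubic term of $J$ contributes to $J''(x)-J''(y)$, so
$$
\|J''(x)-J''(y)\|\leq2\sqrt2\,\|c\|\,\|x-y\|\leq\|x-y\|.
$$
On $D$ we have $0\leq(c,v)\leq1/4$ and $c_j^2v_j\geq v_j^2$. Therefore
$$
J(x)\geq\frac14\|x\|^2,\quad x\in D, \eqno{(31)}
$$
and $x^*=0$ is the unique minimizer. Further, $J''(0)w=w=x^*-\xi$ and $(J'(0),w)=0$. The variable $u$ is unconstrained, so both $W$ and $-W$ are inward. This proves the assertions about $J$.

Write $x_n=(u_n,v_n)$. By (5),
$$
u_{n+1}=u_n-\mu_n\bigl((1-2(c,v_n))u_n+2\alpha_n(u_n-\rho)\bigr), \eqno{(32)}
$$
and $v_{n+1,j}$ is the projection onto $[0,c_j^2]$ of the number
$$
v_{n,j}+\mu_n\Bigl(c_ju_n^2-\frac34c_j^2+(1-2\alpha_n)v_{n,j}\Bigr). \eqno{(33)}
$$
If $\alpha_n\leq1/8$ and $v_{n,j}=c_j^2$, then the bracket in (33) is nonnegative, so $v_{n+1,j}=c_j^2$. Thus, once $\alpha_n$ stays below $1/8$, a coordinate that reaches its upper bound never leaves it.

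(a) Choose $n_0\geq2$ such that $\alpha_n\leq1/8$ for $n\geq n_0$. If $u_{n_0}=0$, then $u_{n_0+1}\ne0$ by (32). So there is $n\geq n_0$ with $u_n\ne0$, and $x_n\in D$. Since $c_j\to0$, for a sufficiently large $j$ we have
$$
\mu_n\Bigl(c_ju_n^2-\frac34c_j^2\Bigr)\geq c_j^2.
$$
By (33), $v_{i,j}=c_j^2$ for all $i>n$. Together with (31), this proves (a).

(b) Fix $j$ with $c_j\leq\rho^2/10$ and put $\gamma=c_j^2$. As long as $u_n\geq\rho/2$, we have $\|x_n\|\geq\gamma$. Suppose that $N$ is the first index with $u_N<\rho/2$. For $n<N$, formula (32) gives
$$
u_n-u_{n+1}\leq\frac54\mu_nu_n\leq\frac5{2\rho}\mu_nu_n^2.
$$
Hence $\sum_{n<N}\mu_nu_n^2\geq\rho^2/5$. For $n<N$, the bracket in (33) is at least $c_ju_n^2/2$. Therefore
$$
v_{N,j}\geq\min\{c_j^2,\ c_j\rho^2/10\}=c_j^2,
$$
and $v_{n,j}=\gamma$ for all $n\geq N$. {\bf The theorem is proved.}

\medskip

Assertion (a) includes the initial point $x_1=x^*$, so no condition of initial proximity can restore convergence. By (b), stopping rules do not help when the method starts from $\xi$ with $\alpha_n\leq1/8$. Yet the minimizers of the Tikhonov functional in this example converge at the rate $O(\alpha)$, by Theorem 3.2. What fails is the ability of the gradient iteration to follow them.

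\section{Comparison of the methods}

Under (7) with a sufficiently small field, the three approaches behave differently. Method (5) need not converge to the solution. The Tikhonov method converges, but its worst-case error is of order $\delta^{1/3}$; the order $\sqrt\delta$ is guaranteed under the additional assumption of Theorem 3.2. Process (22) reaches the accuracy $O(\sqrt\delta)$ after $O(\delta^{-1/2})$ evaluations of $G$ and keeps it at all later steps. By Theorem 5.1, neither of these two orders can be improved by a deterministic method on the class of all closed convex sets.

For $D=H$ and constant fields, Theorem 4.1 applies under (4) with a known bound $\|w\|\leq\rho$, $L\rho<1$. The theorems of [1] require $L\|w\|$ to be below approximately $0.316$, need a close initial point, and stop after a number of steps of order at least $\delta^{-1}$. In return, a step of the method of [1] is simpler and uses one gradient rather than four. We do not claim that the order $1/n$ is optimal for $D=H$.

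Theorem 4.1 is explicit but needs a prescribed family of fields. Theorem 4.2 covers all small fields but uses the geometry of $D$ through $\Psi$. We do not know whether all small inward fields can be handled by a method that accesses $D$ only through $P_D$.

\begin{center}
\textbf{References}
\end{center}

1. {\it Kokurin M.M.} Error Estimates for the Iteratively Regularized Gradient Method for Ill-Posed Optimization Problems in a Hilbert Space. arXiv:2608.03603, 2026.

2. {\it Kokurin M.M.} Improved Accuracy Estimation of the Tikhonov Method for Ill-Posed Optimization Problems in Hilbert Space. {\it Computational Mathematics and Mathematical Physics.} 2023. V.63. No.4. P.519--527.

3. {\it Kokurin M.Yu.} Convergence Rate Estimates for Tikhonov's Scheme as Applied to Ill-Posed Nonconvex Optimization Problems. {\it Computational Mathematics and Mathematical Physics.} 2017. V.57. No.7. P.1101--1110.

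4. {\it Kokurin M.Yu.} Source Conditions and Accuracy Estimates in Tikhonov's Scheme of Solving Ill-Posed Nonconvex Optimization Problems. {\it Journal of Inverse and Ill-Posed Problems.} 2018. V.26.

5. {\it Kokurin M.Yu.} Solution of Ill-Posed Nonconvex Optimization Problems with Accuracy Proportional to the Error in Input Data. {\it Computational Mathematics and Mathematical Physics.} 2018. V.58.

6. {\it Vasil'ev F.P.} Methods for Solving Extremal Problems. Moscow: Nauka, 1981 (in Russian).

7. {\it Liu F., Nashed M.Z.} Regularization of Nonlinear Ill-Posed Variational Inequalities and Convergence Rates. {\it Set-Valued Analysis.} 1998. V.6. P.313--344.

8. {\it Neubauer A.} Tikhonov-Regularization of Ill-Posed Linear Operator Equations on Closed Convex Sets. {\it Journal of Approximation Theory.} 1988. V.53. P.304--320.

9. {\it Chavent G., Kunisch K.} Convergence of Tikhonov Regularization for Constrained Ill-Posed Inverse Problems. {\it Inverse Problems.} 1994. V.10. P.63--76.

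10. {\it Marcotte P., Zhu D.L.} Exact and Inexact Penalty Methods for the Generalized Bilevel Programming Problem. {\it Mathematical Programming.} 1996. V.74. P.141--157.

11. {\it Friedlander M.P., Tseng P.} Exact Regularization of Convex Programs. {\it SIAM Journal on Optimization.} 2007. V.18. P.1326--1350.

12. {\it Burger M., Osher S.} Convergence Rates of Convex Variational Regularization. {\it Inverse Problems.} 2004. V.20. P.1411--1421.

13. {\it Korpelevich G.M.} The Extragradient Method for Finding Saddle Points and Other Problems. {\it Ekonomika i Matematicheskie Metody.} 1976. V.12. P.747--756 (in Russian).

14. {\it Chambolle A., Pock T.} A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging. {\it Journal of Mathematical Imaging and Vision.} 2011. V.40. P.120--145.

15. {\it Yazdandoost Hamedani E., Aybat N.S.} A Primal-Dual Algorithm with Line Search for General Convex-Concave Saddle Point Problems. {\it SIAM Journal on Optimization.} 2021. V.31. P.1299--1329.

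16. {\it Nemirovsky A.S.} Information-Based Complexity of Linear Operator Equations. {\it Journal of Complexity.} 1992. V.8. P.153--175.

17. {\it Ekeland I., Temam R.} Convex Analysis and Variational Problems. Amsterdam: North-Holland, 1976.

\end{document}
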